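# A Short Proof of Local Superlinear Convergence of a Semismooth Newton Method for Smoothed Nonlinear L¹ Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clason and Jin solve nonlinear parameter identification problems with impulsive noise by applying a semismooth Newton method to a smoothed L¹ fitting problem. We give a short, self-contained proof of their main theorem: the method converges locally superlinearly to any interior stationary point that satisfies their second-order condition. We assume that the forward operator is twice differentiable into L², and that at this point its first derivative is compact and its second derivative is continuous. The continuity is used tacitly in the original proof, and an example shows that it cannot be omitted. Our argument rests on one pointwise inequality. It needs no norm gap, no theory of superposition operators, and no calculus of Newton derivatives.

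**Key words.** semismooth Newton method, superlinear convergence, L¹ data fitting, compact operator, norm gap

**AMS subject classifications.** 49M15, 65J15, 65J20

## 1. Introduction

Consider the recovery of a parameter $u$ from the equation

$$S(u)=y^\delta,$$

where $S$ is a nonlinear operator and the data $y^\delta$, given on a bounded domain $D\subset\mathbb R^m$, contain outliers. The parameter is sought in a closed convex subset $U$ of a real Hilbert space $\mathcal X$. For such data, Clason and Jin [3] measure the residual in $L^1(D)$, replace the absolute value by a Huber function, and solve the resulting optimality system by a semismooth Newton (SSN) method. Their main result [3, Thm. 3.4] is the local superlinear convergence of this iteration under a second-order condition.

Their proof follows the established route for SSN methods in function spaces. The derivative of the Huber function defines a superposition operator, which is Newton differentiable from $L^q$ to $L^2$ for $q>2$. Chain and product rules transfer this property to the optimality system. A separate perturbation estimate bounds the inverses of the Newton derivatives, and the contraction argument of [1, 6, 9] concludes the proof.

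The analytic difficulty lies in the first step, which is quoted in [3] and is false without the norm gap $q>2$. Results of this kind go back to Hintermüller, Ito, and Kunisch [6] and Ulbrich [9]. The simplest proof known to us is due to Schiela [8]; see also the presentation in [4]. It regards the relative linearization error as a second superposition operator, proves that this operator is continuous at one point with values in a third Lebesgue space, and applies Hölder's inequality.

We show that this step can be bypassed. The linearization error enters the Newton equation only through the adjoint of $S'$, which is compact. It is therefore enough that the relative error tends to zero *weakly* in $L^2$. This is immediate, because the error becomes quadratic when it is multiplied by a fixed positive weight. We then compare the residual and the Newton operator with one and the same coercive operator, which gives solvability and the convergence rate together. The whole proof takes place in $\mathcal X$ and $L^2(D)$. Besides the definition of the derivative, it uses only the Lax–Milgram lemma and elementary facts on weak convergence and compact operators.

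Several ingredients have precedents. The fact that the linearization of a piecewise affine function is locally exact underlies the treatment of the max function in [6], and it is formalized in [5] as Newton differentiability of order $\infty$. Christof and Wachsmuth [2, Thm. 2.12] use compact embeddings to pass from weak convergence to Newton differentiability for pointwise convex operators. The final contraction argument is the classical one. Our contribution is the weighted inequality (3.2) and its use in place of the norm gap theory.

Section 1.1 states the assumptions, and section 2 recalls the smoothed problem. Section 3 contains the complete proof of the convergence theorem. Appendix A, on which that proof does not depend, discusses the continuity of $S''$.

**1.1. Assumptions.** We identify $\mathcal X$ with its dual and write $L^2=L^2(D)$. Let $y^\delta\in L^2$ and $S:U\to L^2$. At the point $u_\beta$ to be computed, we require the following:

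- **(H1)** $S$ is twice Fréchet differentiable near $u_\beta$, and $S''$ is continuous at $u_\beta$.
- **(H2)** $S'(u_\beta):\mathcal X\to L^2$ is compact.

In [3], the data are bounded and $S$ maps into a space $\mathcal Y$ that is compactly embedded in $L^q(D)$ for some $q>2$. Assumptions (A1)–(A4) there say that $S$ is bounded, completely continuous, and twice Fréchet differentiable, and that $S'$ and $S''$ are bounded on $U$. In that setting (H2) holds because $S'(u_\beta)$ factors through $\mathcal Y$, and the first half of (H1) holds by assumption.

The continuity of $S''$ is not listed in [3], but the argument there relies on it. The proof of [3, Prop. 3.3] applies the second-order condition with $S''(u)$ in place of $S''(u_\beta)$, and $S''$ serves as a Newton derivative of $S'$. If the continuity is simply dropped, the theorem is false even for $\mathcal X=\mathbb R$ (section A.1). We therefore make it explicit, and we check it for the model problems of [3] in section A.2. All our other hypotheses are those of [3] or weaker.

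## 2. Smoothed L¹ fitting

For $\alpha>0$, the problem of interest is

$$\min_{u\in U}\Big\{J(u):=\|S(u)-y^\delta\|_{L^1}+\frac\alpha2\|u\|_{\mathcal X}^2\Big\}.\tag{$\mathcal P$}$$

**2.1. Approximation.** For $\beta>0$, define the Huber function by $|t|_\beta=t^2/(2\beta)$ if $|t|\le\beta$ and $|t|_\beta=|t|-\beta/2$ otherwise. The smoothed problem is

$$\min_{u\in U}\ \int_D|S(u)-y^\delta|_\beta\,dx+\frac\alpha2\|u\|_{\mathcal X}^2 .\tag{$\mathcal P_\beta$}$$

It is justified by the following result [3, Thm. 3.2]. The result is not needed in section 3, but the usual argument for minimizing sequences proves it in a few lines.

**Proposition 2.1.** *Suppose that $u_n\rightharpoonup u$ in $U$ implies $S(u_n)\to S(u)$ in $L^2$. If $\beta_n\to0$ and $u_n$ minimizes $(\mathcal P_{\beta_n})$, then a subsequence of $\{u_n\}$ converges in $\mathcal X$ to a minimizer of $(\mathcal P)$.*

*Proof.* Since $0\le|t|-|t|_\beta\le\beta/2$, we have $J(u_n)\le\inf_UJ+\beta_n|D|/2$. Thus $\{u_n\}$ is bounded, and along a subsequence $u_n\rightharpoonup u^*\in U$ and $S(u_n)\to S(u^*)$ in $L^1$. Consequently,

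$$\limsup_n\frac\alpha2\|u_n\|^2\le\inf_UJ-\|S(u^*)-y^\delta\|_{L^1}\le\frac\alpha2\|u^*\|^2\le\liminf_n\frac\alpha2\|u_n\|^2 .$$

Equality holds throughout. Hence $u^*$ is a minimizer and $\|u_n\|\to\|u^*\|$, which makes the convergence strong. ∎

**2.2. Optimality system.** The derivative of the Huber function is

$$\operatorname{sign}_\beta(t)=\max\{-1,\min\{1,t/\beta\}\}.$$

This function is Lipschitz continuous, so the Huber integral is Fréchet differentiable on $L^2$. A minimizer $u_\beta$ of $(\mathcal P_\beta)$ in the interior $U_{\rm int}$ of $U$ therefore solves $F(u_\beta)=0$, where

$$F(u)=\alpha u+S'(u)^*P(u),\qquad P(u)=\operatorname{sign}_\beta(S(u)-y^\delta).$$

As in [3], we consider only interior solutions of this equation.

## 3. Convergence of the SSN method

Fix $\beta>0$ and let $\chi$ be the characteristic function of $[-\beta,\beta]$. The function $\operatorname{sign}_\beta$ is piecewise affine with kinks at $\pm\beta$, and its slope elsewhere is $\beta^{-1}\chi$.

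**3.1. Linearization error.** All the nonsmoothness of the problem is dealt with in the following lemma.

**Lemma 3.1.** *Fix $z\in L^2$, and for $w\in L^2$ set*

$$r(w)=\operatorname{sign}_\beta(z+w)-\operatorname{sign}_\beta(z)-\beta^{-1}\chi(z+w)\,w .$$

*If $T:L^2\to\mathcal X$ is linear and compact, then $\|Tr(w)\|_{\mathcal X}=o(\|w\|_{L^2})$ as $w\to0$ in $L^2$.*

*Proof.* The difference quotients of $\operatorname{sign}_\beta$ and the values of $\beta^{-1}\chi$ all lie in $[0,\beta^{-1}]$. Hence, pointwise,

$$|r(w)|\le\beta^{-1}|w|.\tag{3.1}$$

Let $\rho(x)>0$ be the distance from $z(x)$ to the nearest kink different from $z(x)$. Explicitly, $\rho=\big||z|-\beta\big|$ where $|z|\ne\beta$, and $\rho=2\beta$ elsewhere. At points where $0<|w|<\rho$, the segment from $z$ to $z+w$ contains no kink except possibly $z$. On this segment $\operatorname{sign}_\beta$ is affine with slope $\beta^{-1}\chi(z+w)$, so $r(w)=0$. Thus $\rho\le|w|$ wherever $r(w)\neq0$, and (3.1) gives

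$$\rho\,|r(w)|\le\beta^{-1}w^2 .\tag{3.2}$$

Now let $0\ne w_n\to0$ in $L^2$. By (3.1), the sequence $r_n=r(w_n)/\|w_n\|_{L^2}$ is bounded in $L^2$. If $\varphi\in L^2$ satisfies $|\varphi|\le c\rho$ for some constant $c$, then (3.2) yields

$$|\langle r_n,\varphi\rangle_{L^2}|\le c\beta^{-1}\|w_n\|_{L^2}\to0 .$$

Such functions are dense: since $\rho>0$, every $\varphi\in L^2$ is the limit of $\varphi\mathbf 1_{\{|\varphi|\le c\rho\}}$ as $c\to\infty$. Therefore $r_n\rightharpoonup0$ in $L^2$, and $Tr_n\to0$ by compactness. ∎

*Remark 3.2.* The weak convergence of $r_n$ cannot be improved to strong convergence. For $z=0$ and $w_n=2\beta\mathbf 1_{E_n}$ with $0<|E_n|\to0$, we have $\|r_n\|_{L^2}=1/(2\beta)$. This is the familiar reason for the norm gap in the usual approach; cf. [6, 9].

**3.2. SSN method.** Let $\chi_u$ denote multiplication by $\chi(S(u)-y^\delta)$. This is a nonnegative operator on $L^2$ of norm at most one. For $p\in L^2$, define the operator $S''(u)^*p$ on $\mathcal X$ by

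$$\langle(S''(u)^*p)h,v\rangle_{\mathcal X}=\langle S''(u)(h,v),p\rangle_{L^2}.$$

With

$$G(u)=\alpha I+S''(u)^*P(u)+\beta^{-1}S'(u)^*\chi_uS'(u),$$

the SSN iteration [3, (3.5)] reads

$$G(u^k)(u^{k+1}-u^k)=-F(u^k).\tag{3.3}$$

The second-order condition [3, (3.6)] asks for a constant $\gamma>0$ such that

$$\langle S''(u_\beta)(h,h),P(u_\beta)\rangle_{L^2}+\alpha\|h\|_{\mathcal X}^2\ge\gamma\|h\|_{\mathcal X}^2\qquad\text{for all }h\in\mathcal X.\tag{3.4}$$

**Theorem 3.3.** *Let $u_\beta\in U_{\rm int}$ solve $F(u_\beta)=0$, and assume (H1), (H2), and (3.4). Then there is an $\varepsilon>0$ such that, whenever $\|u^0-u_\beta\|_{\mathcal X}\le\varepsilon$, the iteration (3.3) defines a unique sequence $\{u^k\}\subset U$, and this sequence converges superlinearly to $u_\beta$.*

*Proof.* Put $K=S'(u_\beta)$ and $p=P(u_\beta)$, and define

$$H=\alpha I+S''(u_\beta)^*p,\qquad M_u=H+\beta^{-1}K^*\chi_uK .$$

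By (3.4) and $\chi_u\ge0$, we have $\langle M_uh,h\rangle\ge\gamma\|h\|^2$ for all $u\in U$ and $h\in\mathcal X$. We compare both $G(u)$ and $F(u)$ with $M_u$ as $e=u-u_\beta\to0$.

Set $w=S(u)-S(u_\beta)=Ke+o(\|e\|)$. The Lipschitz continuity of $\operatorname{sign}_\beta$ gives $\|P(u)-p\|\le\beta^{-1}\|w\|=O(\|e\|)$. By (H1), $S'(u)\to K$ and $S''(u)\to S''(u_\beta)$. Since $\|\chi_u\|\le1$, it follows that

$$G(u)=M_u+o(1)\quad\text{in the operator norm}.\tag{3.5}$$

The mapping $u\mapsto\alpha u+S'(u)^*p$ vanishes at $u_\beta$ and has Fréchet derivative $H$ there. Moreover, $P(u)-p=\beta^{-1}\chi_uw+r(w)$, where $r$ is formed with $z=S(u_\beta)-y^\delta$. Hence

$$\begin{aligned}F(u)&=\big[\alpha u+S'(u)^*p\big]+S'(u)^*(P(u)-p)\\&=He+K^*(P(u)-p)+o(\|e\|)\\&=M_ue+K^*r(w)+o(\|e\|).\end{aligned}$$

By (H2) the adjoint $K^*$ is compact, so Lemma 3.1 gives $K^*r(w)=o(\|w\|)=o(\|e\|)$. Thus

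$$F(u)=M_ue+o(\|e\|).\tag{3.6}$$

For small $e$, (3.5) shows that $\langle G(u)h,h\rangle\ge\frac\gamma2\|h\|^2$. By the Lax–Milgram lemma, $G(u)$ is invertible with $\|G(u)^{-1}\|\le2/\gamma$. In view of (3.5) and (3.6), the next iterate $u^+=u-G(u)^{-1}F(u)$ satisfies

$$\|u^+-u_\beta\|\le\frac2\gamma\,\|G(u)e-F(u)\|=o(\|e\|).\tag{3.7}$$

Choose $\varepsilon>0$ so small that $\|e\|\le\varepsilon$ implies that $u\in U$, that $u^+$ is defined, and that $\|u^+-u_\beta\|\le\frac12\|e\|$. By induction, all iterates exist and satisfy $\|u^k-u_\beta\|\le2^{-k}\varepsilon$. Applying (3.7) with $u=u^k$ then gives $\|u^{k+1}-u_\beta\|=o(\|u^k-u_\beta\|)$. ∎

*Remark 3.4.* No strict complementarity is assumed: the set $\{|S(u_\beta)-y^\delta|=\beta\}$ may have positive measure. The operators $M_u$ then need not converge as $u\to u_\beta$. This does no harm, since they are uniformly coercive and cancel in (3.7).

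## 4. Conclusion

Under (H1), (H2), and the second-order condition, the SSN method of Clason and Jin converges locally superlinearly because the residual and the Newton operator have the same coercive leading part. The only nonsmooth remainder is weakly small by (3.2), and compactness makes its contribution small in norm. In particular, the embedding of the state space into $L^q$ with $q>2$ is not needed. A compact embedding into $L^2$ suffices.

## Appendix A. Continuity of the second derivative

**A.1. A counterexample without continuity.** We adapt the classical example of a differentiable function with a discontinuous derivative. Take $\mathcal X=\mathbb R$, $U=[-1,1]$, $D=(0,1)$, $\mathcal Y=H^1(D)$, $\alpha=\beta=1$, and $y^\delta=-2$. Let $S(u)$ be the constant function with value

$$s(u)=\frac12\int_0^ut^2\sin(1/t)\,dt .$$

Then $s'(0)=s''(0)=0$, and for $u\ne0$,

$$s'(u)=\tfrac12u^2\sin(1/u),\qquad s''(u)=u\sin(1/u)-\tfrac12\cos(1/u).$$

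Thus $s$ is twice differentiable, and $s$, $s'$, $s''$ are bounded on $U$. Assumptions (A1)–(A4) of [3] therefore hold.

Since $|s(u)|\le|u|^3/6$, we have $S(u)-y^\delta>1$ on $U$, so $P(u)=1$ and $\chi_u=0$. The objective of $(\mathcal P_\beta)$ equals $\frac32+s(u)+\frac12u^2$. Its unique minimizer is $u_\beta=0$, where (3.4) holds with $\gamma=1$. Furthermore,

$$F(u)=u+s'(u),\qquad G(u)=1+s''(u).$$

At $u=\pm1/(2\pi n)$, $n\ge1$, we get $F(u)=u$ and $G(u)=\frac12$, and hence $u^+=-u$. The iteration thus has cycles arbitrarily close to $u_\beta$.

**A.2. Model problems.** We show that $S''$ is Lipschitz continuous on $U$ for the three problems of [3, section 1.1], with the potential problem posed in dimension at most four. This concerns only the continuity in (H1). The restriction to interior solutions is taken over from [3, Remark 2.6] as a hypothesis.

In each problem, $S(u)$ is the state $y(u)=A(u)^{-1}f$ or its trace, and $A(u)-A(v)=B(u-v)$. For the potential, Robin, and diffusion problems, the pairing $\langle B(h)y,\varphi\rangle$ is given respectively by

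$$\int_\Omega hy\varphi\,dx,\qquad\int_{\Gamma_i}hy\varphi\,ds,\qquad\int_\Omega h\,\nabla y\cdot\nabla\varphi\,dx .$$

Put $T_u(h)=-A(u)^{-1}B(h)$. There are spaces $V_0\hookrightarrow V_1\hookrightarrow V_2\hookrightarrow V_3\hookrightarrow H^1(\Omega)$ such that, uniformly for $u\in U$,

$$\|y(u)\|_{V_0}\le C,\qquad\|T_u(h)\|_{V_i\to V_{i+1}}\le C\|h\|_{\mathcal X},\quad i=0,1,2.\tag{A.1}$$

For the first two problems, take $V_i=H^1(\Omega)$. Then (A.1) follows from the uniform coercivity of $A(u)$ and the continuity of the embedding into $L^4(\Omega)$ or of the trace into $L^4(\Gamma_i)$.

For the diffusion problem, $\Omega\subset\mathbb R^2$ is smooth, $\mathcal X=H^1(\Omega)$, and $\lambda\le u\le\lambda^{-1}$. By Meyers' theorem [7], there is a $Q=Q(\lambda,\Omega)>2$ such that $A(u)^{-1}:W^{-1,q}\to W_0^{1,q}$ is bounded uniformly in $u$ for each $q\in(2,Q)$. Take $V_i=W_0^{1,q_i}(\Omega)$ with $Q>q_0>\dots>q_3>2$. Then (A.1) follows from Hölder's inequality and the embedding of $H^1(\Omega)$ into every $L^p(\Omega)$ with $p<\infty$.

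In this notation, the second derivative of the state is

$$y''(u)(h_1,h_2)=\big[T_u(h_1)T_u(h_2)+T_u(h_2)T_u(h_1)\big]y(u).$$

The resolvent identity gives

$$y(u)-y(v)=T_u(u-v)y(v),\qquad T_u(h)-T_v(h)=T_u(u-v)T_v(h).$$

Hence $(y''(u)-y''(v))(h_1,h_2)$ is a sum of six terms. Each consists of three operators $T$, with arguments $h_1$, $h_2$, and $u-v$ in some order, applied to $y(v)$. By (A.1), together with the trace theorem in the Robin case,

$$\|(S''(u)-S''(v))(h_1,h_2)\|_{L^2}\le C\|u-v\|_{\mathcal X}\|h_1\|_{\mathcal X}\|h_2\|_{\mathcal X}.$$
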